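\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Hd}{\mathsf{H}}
\newcommand{\Tl}{\mathsf{T}}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\begin{document}

\title{The Classical Capacity of Quantum Jackson Networks with Exponential Erasure Times, to Within a Constant Gap per Node}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study classical communication with qubits that are erased as they wait in a stable open Jackson network of single-server, first-come-first-served queues. When the receiver can identify each qubit, the capacity depends on the law of the end-to-end delay. No general formula for this law is known once qubits can overtake one another or loop back. For exponential coherence times of mean $1/\kappa$, we show that an explicit expression gives the capacities of all sources with total error at most $12.5\,n\kappa$ bits/sec, where $n$ is the number of nodes. This holds for every topology and all stable rates, and the order $n\kappa$ of the error is attained. In repeater-less networks, the same order of error holds for smooth, exponentially decaying survival functions. These results follow from a non-asymptotic bound on the Laplace transform of the delay. The method also yields a two-sided bound on the delay variance in all such networks, with the best possible constant on each side.
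\end{abstract}

\section{Introduction}
A quantum network must store qubits at its intermediate nodes, and stored qubits decohere. Congestion therefore destroys information as well as delaying it. The \emph{queue-channel} model \cite{qubits,jsait} captures this by letting the noise on a qubit depend on its waiting time. Mandalapu and Jagannathan \cite{MJ} connected erasure queue-channels into a \emph{quantum Jackson network} and asked for its classical capacity.

Their closed-form answer for feed-forward networks \cite[Eq.~(2)]{MJ} treats the times that a qubit spends at different nodes as independent. This is correct for tandem and parallel queues. It fails when two paths separate and meet again at a later queue, because a qubit can then be overtaken \cite{SF}. Loop-backs, for which \cite{MJ} gives no closed form, add further dependence. The true capacity is thus tied to a long-standing open problem, the sojourn time distribution of a general Jackson network \cite{BD}.

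In this paper, we determine the capacity of every stable network of this kind to within $12.5$ bits per node per coherence time, when coherence times are exponential. The gap does not grow with the pumping rates, the service rates, the route lengths or the amount of feedback. It is a constant-gap result in the sense used for relay networks \cite{ADT}, and is informative when the network delivers many more than $n$ qubits per coherence time.

We retain the \emph{repeater-assisted} and \emph{repeater-less} settings of \cite{MJ}, which agree for exponential coherence times. Other coherence laws are treated in the repeater-less setting only. Our bounds apply to the traffic of each source, averaged over its random routes.

\subsection{Related Work and Contributions}
Sojourn times along overtake-free paths are independent \cite{WV,Mel}. With overtaking, much of the literature concerns one three-node network. Its sojourn times are dependent \cite{SF} and positively correlated \cite{FK}. Its delay transform reduces to a boundary value problem \cite{FIM}, and its delay density has a three-term heavy-traffic expansion \cite{KM}. Numerically, the independence approximation is accurate there but not exact \cite{KMYF}. A single queue with feedback was solved in \cite{Tak}. For general networks, there are numerical methods on the full state space \cite{MY}, and moment equations that do not close at second order \cite{Lem}.

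The closest general result is Reiman's heavy-traffic \emph{snapshot principle} \cite{Rei}; see \cite{GZ} for its steady-state form. It says that the queues of a fixed network appear frozen to a customer as the loads tend to one. The approximation that we use is Reiman's, with exact means.

Our contribution is an explicit error bound for it that holds at every load and for every topology (Theorem~\ref{thm:lap}). This gives the capacity to within a constant gap per node (Theorem~\ref{thm:cap}). We also bound the delay variance (Theorem~\ref{thm:var}), and show that the order of the gap and the constant in the variance bound are optimal (Theorem~\ref{thm:opt}). We know of no earlier bounds of this kind. The proofs draw on the distributional Little's law \cite{HN}, on energy estimates in the style of Kipnis and Varadhan \cite{KV}, and on forward and backward martingales as in \cite{LZ}. Popov \cite{Pop} recently proved a sector condition for Jackson networks, with a network-dependent constant. Our key step is an estimate of that type for one particular trial function, with an absolute constant.

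\section{Preliminaries \& System Model}
\subsection{Quantum Erasure Queue-channel}
Let $q:[0,\infty)\to[0,1]$ be a non-increasing \emph{survival function}. After waiting for time $W$, a qubit in state $\varrho$ becomes $q(W)\varrho+(1-q(W))|e\rangle\langle e|$, where $|e\rangle$ is an orthogonal erasure flag. Given all waiting times, different qubits are erased independently. Exponential coherence times correspond to $q(t)=e^{-\kappa t}$ with $\kappa>0$.

\subsection{System Model}
The nodes are $\I=\{1,\dots,n\}$. Node $i$ is a single-server, first-come-first-served queue with an unlimited buffer and independent exponential service times of rate $\mu_i$. Each source $s$ emits an independent Poisson stream of rate $\lambda_s$, and $\lambda=\sum_s\lambda_s$. A qubit from $s$ enters at node $i$ with probability $a_{si}$. After service at $i$, it joins the tail of node $j$ with probability $a_{ij}$, or is delivered with probability $a_{i0}=1-\sum_{j\in\I}a_{ij}$.

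The routing matrix $A=[a_{ij}]_{i,j\in\I}$ has spectral radius less than one. The arrival rates solve $\xi_i=\sum_s\lambda_sa_{si}+\sum_j\xi_ja_{ji}$, and we assume $0<\xi_i<\mu_i$. The word \emph{network} always means a system of this kind in steady state. We write
\[
\rho_i=\frac{\xi_i}{\mu_i},\qquad \theta_i=\mu_i-\xi_i,\qquad G=(I-A)^{-1},\qquad G_i=G_{ii},\qquad \tau_i=\frac{G_i}{\theta_i}.
\]
A qubit that reaches node $i$ visits it $G_i$ times and spends total time $\tau_i$ there, on average. The network is \emph{feed-forward} if $G_i=1$ for all $i$.

The queue lengths have stationary law $\pi(x)=\prod_i(1-\rho_i)\rho_i^{x_i}$. Let $\E_i$ refer to a qubit that joins node $i$ and finds the other qubits distributed as $\pi$. Put $\E^{(s)}=\sum_ia_{si}\E_i$ and $\E=\sum_s(\lambda_s/\lambda)\E^{(s)}$, with the same convention for probabilities. The qubit follows a \emph{route} $\gamma=(i_1,\dots,i_r)$, which visits node $j$ exactly $N_j$ times. Its sojourn times are $W_1,\dots,W_r$, and its delay is $T=\sum_kW_k$. Given the route, each $W_k$ is exponential with rate $\theta_{i_k}$ \cite[Ch.~3]{Kelly}. In particular, all moments of $T$ are finite.

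\subsection{Types of Quantum Networks}
A qubit survives with conditional probability $\prod_kq(W_k)$ in a repeater-assisted network, and $q(T)$ in a repeater-less network. Both equal $e^{-\kappa T}$ for exponential coherence times.

The sources encode independent messages, possibly into entangled states. The destination knows the source and sequence number of each qubit. Emission times and queueing do not depend on the messages. The capacity $C^{(s)}$ is $\lambda_s$ times the supremum of the rates, in bits per qubit, at which $s$ can communicate with vanishing error probability.

\begin{proposition}\label{prop:code}
In a repeater-less network, $C^{(s)}=\lambda_s\E^{(s)}[q(T)]$ bits/sec. For $q(t)=e^{-\kappa t}$, this holds in both types of network.
\end{proposition}
\begin{proof}
This is the coding result of \cite{MJ}, read with the true law of $T$. We include the short argument. The network regenerates whenever it empties. Hence the number $J$ of survivors among $\ell$ qubits of source $s$ satisfies $J/\ell\to\E^{(s)}[q(T)]$ almost surely. Given the erasure pattern, these qubits occupy a space of dimension $2^J$, so one of $M$ equiprobable messages is decoded correctly with probability at most $2^J/M$. A random binary code in an orthogonal basis has conditional error probability at most $M2^{-J}$.
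\end{proof}

Let $X_1,\dots,X_n$ be exponential with rates $\theta_1,\dots,\theta_n$, independent of one another and of the route. We compare $T$ and $C^{(s)}$ with
\[
\hat T=\sum_{j\in\I}N_jX_j,\qquad \hat C^{(s)}=\lambda_s\E^{(s)}[q(\hat T)].
\]
Repeated visits to a node use the \emph{same} variable, and $\E\hat T=\E T$. For exponential coherence times,
\begin{equation}\label{eq:chat}
\hat C^{(s)}=\lambda_s\sum_\gamma\PP^{(s)}(\gamma)\prod_{j\in\I}\frac{\theta_j}{\theta_j+\kappa N_j(\gamma)}.
\end{equation}
In a feed-forward network, this is the expression of \cite[Eq.~(2)]{MJ}.

\section{Building Blocks: Loop-back and Bypass Queue-channels}\label{sec:blocks}
We begin with two single-source topologies that will turn out to be extremal. Since $T$ and $\hat T$ have equal means, for exponential coherence times we have
\begin{equation}\label{eq:taylor}
C-\hat C=\tfrac12\lambda\kappa^2(\Var T-\Var\hat T)+O(\kappa^3)\qquad(\kappa\to0).
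\end{equation}
We measure the difference of the variances against
\[
\Delta=\frac2\lambda\sum_{i\in\I}\frac{2G_i-1}{\theta_i}.
\]

\subsection{Loop-back Queue-channel}
Consider one node of load $\rho$, to which a served qubit returns with probability $\delta$.

\begin{proposition}\label{prop:loop}
In the loop-back queue-channel, $\displaystyle\frac{\Var T-\Var\hat T}{\Delta}=-\frac{\delta\rho}{1+\delta-\delta\rho}$.
\end{proposition}
\begin{proof}
Here $\tau=1/((1-\delta)\mu-\lambda)$. It is known that $\Var T=\tau^2(1+\delta+\delta\rho)/(1+\delta-\delta\rho)$ \cite{Tak,Lem}. Direct calculation gives $\Var\hat T=(1+2\delta)\tau^2$ and $\Delta=2(1+\delta)\tau^2(1-\rho)/\rho$.
\end{proof}

\subsection{Bypass Queue-channels}
Label $2K+1$ nodes by $-K,\dots,K$. Qubits enter at $-K$ and are delivered from $K$. For $1\le k\le K$, node $-k$ sends a qubit to $-k+1$ with probability $\delta\in(0,1)$, and otherwise directly to $k$. For $0\le k<K$, node $k$ sends all qubits to $k+1$. The case $K=1$ is the network of \cite{SF}.

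\begin{proposition}\label{prop:bypass}
Fix $K$, $\delta$ and all $\theta_i$, and let $\lambda\to\infty$. With $\theta_0$ denoting the value at the middle node,
\[
\liminf\ \tfrac12\lambda(\Var T-\Var\hat T)\ge\delta(1-\delta^K)/\theta_0 .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:bypass}.
\end{proof}

\textit{Remarks:} By \eqref{eq:taylor}, the expression \eqref{eq:chat} can lie on either side of the capacity. In a large network, many pairs of nodes on a route can be dependent. The next section shows that their combined effect is nevertheless bounded by a sum over single nodes.

\section{Classical Capacity of a Quantum Jackson Network}
\subsection{Main Results}
For complex $\zeta$ with $\re\zeta\ge0$, define
\[
B(\zeta)=\sum_{i\in\I}\frac{|\zeta|^2\tau_i}{1+2\tau_i\re\zeta}.
\]

\begin{theorem}\label{thm:cap}
In every network of either type with $q(t)=e^{-\kappa t}$, the capacities (in bits/sec) satisfy
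\[
\sum_s\big|C^{(s)}-\hat C^{(s)}\big|\le25\,B(\kappa)\le12.5\,n\kappa .
\]
In a feed-forward network, the bounds improve to $9B(\kappa)\le4.5\,n\kappa$.
\end{theorem}

By Proposition~\ref{prop:code}, this is the case $\zeta=\kappa$ of the following result.

\begin{theorem}\label{thm:lap}
In every network, and for every $\zeta$ with $\re\zeta\ge0$,
\[
\sum_s\lambda_s\Big|\E^{(s)}e^{-\zeta T}-\E^{(s)}e^{-\zeta\hat T}\Big|\le25\,B(\zeta).
\]
In a feed-forward network, $25$ can be replaced by $9$.
\end{theorem}
\begin{proof}
We approximate the transform of a qubit's remaining delay by an explicit function of the queue lengths. The residual of this function is expressed through a martingale along the route, read backwards. This is why no factor of route length appears. The residual contributes one factor $\sqrt{B(\zeta)}$, and the same argument in the time-reversed network contributes another. The full proof is in Appendices~\ref{ap:routes}--\ref{ap:lap}.
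\end{proof}

\begin{theorem}\label{thm:var}
In every network, $|\Var T-\Var\hat T|\le\Delta$. In particular, if all loads are at least $\rho$, then
\[
\left|\frac{\Var T}{\Var\hat T}-1\right|\le\frac{2(1-\rho)}{\rho}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:var}.
\end{proof}

The building blocks of Sec.~\ref{sec:blocks} show that little can be improved.

\begin{theorem}\label{thm:opt}
Over all networks, $(\Var T-\Var\hat T)/\Delta$ has infimum $-1$ and supremum $1$. Moreover, there is an absolute constant $c_0>0$ with the following property. For all $n\ge3$ and $\kappa>0$, some single-source feed-forward network with $n$ nodes and $q(t)=e^{-\kappa t}$ has $C-\hat C\ge c_0n\kappa$.
\end{theorem}
\begin{proof}
For the infimum, let $\delta,\rho\to1$ in Proposition~\ref{prop:loop}. For the supremum, use Proposition~\ref{prop:bypass}. Choose $\delta$ near one, then $K$ large, and then $\theta_i/\theta_0$ large at all other nodes.

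By Proposition~\ref{prop:bypass} and \eqref{eq:taylor}, some three-node network has $C-\hat C=c_1\kappa_1>0$ at some $\kappa_1$. Multiplying all its rates by $\kappa/\kappa_1$ gives the gap $c_1\kappa$. Feed $\lfloor n/3\rfloor$ parallel copies from one source, and add any leftover nodes as parallel single queues, which have zero gap. The gaps add.
\end{proof}

Because Theorem~\ref{thm:lap} allows complex $\zeta$, it also covers other erasure laws. The first corollary includes Gaussian decay and Erlang coherence times. The second includes hard deadlines.

\begin{corollary}\label{cor:smooth}
Let $q(t)=Q(\kappa t)$, where $Q\in C^3[0,\infty)$ and its first three derivatives decay exponentially. In every repeater-less network, $\sum_s|C^{(s)}-\hat C^{(s)}|\le c_Q\,n\kappa$, where $c_Q$ depends only on $Q$.
\end{corollary}

\begin{corollary}\label{cor:any}
Consider a repeater-less network with any survival function. If the density of $\hat T$ is at most $L$ for every source, then
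\[
\sum_s\big|C^{(s)}-\hat C^{(s)}\big|\le15\,(\lambda L)^{2/3}\Big(\sum_i\tau_i\Big)^{1/3}.
\]
If the network is also feed-forward, with routes of equal length, equal $\theta_i$ and loads at least $\rho$, then the error is at most $15\lambda((1-\rho)/\rho)^{1/3}$, whatever its size.
\end{corollary}

\begin{corollary}\label{cor:design}
Let $q(t)=e^{-\kappa t}$. Fix weights $w_s\in[0,1]$ and any family of stable pumping rates and routing probabilities on $n$ nodes. A member that maximizes $\sum_sw_s\hat C^{(s)}$ comes within $25\,n\kappa$ of the supremum of $\sum_sw_sC^{(s)}$ over the family.
\end{corollary}
\begin{proof}
The three corollaries are proved in Appendix~\ref{ap:cor}.
\end{proof}

\textit{Remarks:} Fix the routing, the shares $\lambda_s/\lambda$, the $\theta_i$ and $\zeta$, and let $\lambda\to\infty$. Then $1-\rho_i$ has order $1/\lambda$, and Theorem~\ref{thm:lap} gives the snapshot principle with an error of that order in the transform. Corollary~\ref{cor:design} addresses the design problems posed in \cite{MJ}: they can be solved with \eqref{eq:chat} at a bounded loss.

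\section{Concluding Remarks}
For exponential coherence times, we found the classical capacity of a stable quantum Jackson network to within a constant number of bits per node per coherence time. Overtaking makes the formula of \cite{MJ} inexact, but its worst-case error in feed-forward networks is of order exactly $n\kappa$. Loop-backs are handled, to the same order, by reusing one sojourn variable per node.

Several questions remain. We have not found the exact delay law, and we have not optimized the constants $25$ and $9$. We do not know whether \eqref{eq:chat} is always a lower bound in feed-forward networks. Repeater-assisted networks with non-exponential coherence times are also open, since survival then depends on more than the total delay.

\section{Appendix}
\subsection{Martingales Along a Route}\label{ap:routes}
Let the index $0$ stand for the outside of the network. The link flows are $f_{0l}=\sum_s\lambda_sa_{sl}$ for $l\in\I$, $f_{00}=0$, and $f_{jl}=\xi_ja_{jl}$ for $j\in\I$, $l\in\I\cup\{0\}$. The \emph{reversed network} has flows $f^*_{jl}=f_{lj}$ and the same service rates. It has the same $\xi_i$, and $G^*_{ji}=\xi_iG_{ij}/\xi_j$. Hence it has the same $\theta_i$, $G_i$ and $B(\zeta)$. Also $G^*_{ji}\le G^*_{ii}=G_i$, by the Markov property.

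Define the measure $\nu=\sum_if_{0i}\PP_i$ on routes, and write $\nu[\cdot]$ for its integral. It has mass $\lambda$, and
\[
\nu(\gamma)=\frac{f_{0i_1}f_{i_1i_2}\cdots f_{i_r0}}{\xi_{i_1}\cdots\xi_{i_r}}.
\]
Thus reversing a route turns $\nu$ into the corresponding measure of the reversed network. Since $\nu[N_i]=\xi_i$, the Markov property gives, for $\chi\ge0$,
\begin{equation}\label{eq:suffix}
\nu\Big[\sum_{k=1}^r\chi(i_k,\dots,i_r)\Big]=\sum_i\xi_i\,\E_i[\chi(\gamma)].
\end{equation}

For complex functions on links, put $(\phi,\psi)=\sum_{j,l}f_{jl}\phi_{jl}\psi_{jl}$ and $|\phi|_f^2=(\phi,\bar\phi)$. For $i\in\I$, define the incoming and outgoing averages
\[
\phi^-_i=\frac1{\xi_i}\sum_jf_{ji}\phi_{ji},\qquad \phi^+_i=\frac1{\xi_i}\sum_lf_{il}\phi_{il},
\]
and set $\phi^-_0=0$. Link sums always include the index $0$. With $i_{r+1}=0$, let
\[
Y_\gamma(\phi)=\sum_{k=1}^r\big(\phi_{i_ki_{k+1}}-\phi^-_{i_{k+1}}\big),\qquad
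Z_\gamma(\phi)=\sum_{k=1}^r\big(\phi_{i_ki_{k+1}}-\phi^+_{i_k}\big).
\]

\begin{lemma}\label{lem:route}
For every $i$ and $\phi$, we have $\E_iZ_\gamma(\phi)=0$ and
\[
\xi_i\E_i|Z_\gamma(\phi)|^2\le G_i|\phi|_f^2,\qquad \xi_i\E_i|Y_\gamma(\phi)|^2\le4G_i|\phi|_f^2.
\]
If $G_i=1$, the factor $4$ can be dropped.
\end{lemma}
\begin{proof}
The terms of $Z_\gamma$ are martingale differences. Hence its mean is zero, and
\[
\xi_i\E_i|Z_\gamma|^2\le\sum_{j\in\I}\frac{\xi_iG_{ij}}{\xi_j}\sum_lf_{jl}|\phi_{jl}|^2\le G_i|\phi|_f^2 .
\]

For $Y_\gamma$, read the route backwards under $\nu$. Let $j_t=i_{r+1-t}$ for $0\le t\le r$, let $j_t=0$ for $t>r$, and put
\[
M_t=\sum_{k=1}^{\min(t,r+1)}\big(\phi_{j_kj_{k-1}}-\phi^-_{j_{k-1}}\big).
\]
The sequence $(j_t)_{t\ge1}$ is the routing chain of the reversed network. So $(M_t)_{t\ge1}$ is a martingale, and
\[
\nu[|M_\infty|^2]=\sum_{j,l}f_{jl}|\phi_{jl}-\phi_l^-|^2\le|\phi|_f^2 .
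\]
By \eqref{eq:suffix}, $\xi_i\E_i|Y_\gamma|^2=\nu[\sum_t\one\{j_t=i\}|M_t|^2]$. If $G_i=1$, node $i$ is visited at most once, and optional stopping bounds this by $\nu[|M_\infty|^2]$. In general we use the standard proof of Carleson's embedding. With $S_t=\max_{k\le t}|M_k|^2$ and $S_0=0$,
\[
\nu\Big[\sum_t\one\{j_t=i\}S_t\Big]=\nu\Big[\sum_{t\ge1}(S_t-S_{t-1})\,\#\{k\ge t:j_k=i\}\Big]\le G_i\,\nu[S_\infty].
\]
Here the count has conditional mean at most $G_i$ given $j_1,\dots,j_t$. Doob's inequality gives $\nu[S_\infty]\le4|\phi|_f^2$.
\end{proof}

Let $\gamma'$ be $\gamma$ with its first node removed, and let $N'_j$ count its visits to $j$. Define the link function
\[
(D_\gamma)_{jl}=N_j/\xi_j-N'_l/\xi_l,
\]
where a term with index $0$ is read as zero. The definitions give
\begin{equation}\label{eq:D}
(\phi,D_\gamma)=\sum_{j\in\I}N_j\phi^+_j-\sum_{l\in\I}N'_l\phi^-_l=Y_\gamma(\phi)-Z_\gamma(\phi).
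\end{equation}

\subsection{The Network Seen by a Tagged Qubit}
While a tagged qubit is in the network, the state is $\sigma=(i,y,x)\in\I\times\mathbb Z_+\times\mathbb Z_+^n$. The qubit is at node $i$, with $y$ qubits ahead of it and $x_i$ behind it. Every other node $j$ holds $x_j$ qubits. In sums over $\sigma$, the letter $i$ denotes its first component. Define the finite measure
\[
m(i,y,x)=\rho_i^{\,y+1}\pi(x).
\]
The states at node $i$ have total mass $\xi_i/\theta_i$. The \emph{flux} of a transition is its rate times the $m$-mass of its starting state. There are two kinds of transition.

\textit{Moves of other qubits:} Let $\Tl_l\sigma$ be $\sigma$ with a qubit added at the tail of node $l$, so that $x_l$ increases by one. Let $\Hd_j\sigma$ be $\sigma$ with a qubit added at the head of node $j$. This increases $x_j$ if $j\ne i$, and $y$ if $j=i$. Set $\Hd_0\sigma=\Tl_0\sigma=\sigma$ and $\rho_0=1$. A move along link $(j,l)$ has the form $\Hd_j\sigma\to\Tl_l\sigma$ for a unique $\sigma$. Its rate is $f_{jl}/\rho_j$ and its flux is $m(\sigma)f_{jl}$. (The untagged network is described in the same way in \cite{Pop}.) We put
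\[
\nabla_{jl}\,g(\sigma)=g(\Tl_l\sigma)-g(\Hd_j\sigma).
\]

\textit{Moves of the tagged qubit:} Let $\Out_i(x)=(i,0,x)$ and $\In_i(x)=(i,x_i,x-x_ie_i)$, where $e_i$ is a unit vector. The move $\Out_i(x)\to\In_l(x)$ has flux $f_{il}\pi(x)$. Delivery from $\Out_i(x)$ has flux $f_{i0}\pi(x)$ and kills the chain. We also assign an \emph{entrance flux} $f_{0l}\pi(x)$ to $\In_l(x)$.

These fluxes balance at every state. The outgoing flux at $\sigma$ is
\[
m(\sigma)\Big(\lambda+\mu_i+\sum_{j\ne i}\mu_j\one\{x_j>0\}\Big).
\]
Moves of other qubits bring in $m(\sigma)(\lambda+\sum_{l\in\I}\mu_l\one\{x_l>0\})$. Tagged moves and entrance bring in $m(\sigma)\mu_i\one\{x_i=0\}$.

Let $\LL$ be the generator of the killed chain. It is bounded on $L^2(m)$ by Schur's test, because the fluxes into and out of $\sigma$ are at most $(\lambda+\sum_j\mu_j)m(\sigma)$. We use the bilinear pairings $\langle g,h\rangle=\sum_\sigma mgh$ and $\langle\nabla g,\nabla h\rangle=\sum_\sigma m\,(\nabla g,\nabla h)$, and the norm $\|\nabla g\|^2=\sum_\sigma m|\nabla g|_f^2$. For $g,h\in L^2(m)$,
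\begin{equation}\label{eq:form}
\begin{split}
\langle g,\LL h\rangle={}&\sum_\sigma m(\sigma)\sum_{j,l}f_{jl}\,g(\Hd_j\sigma)\nabla_{jl}h(\sigma)\\
&+\sum_i\xi_i\,\pi\Big[(g\circ\Out_i)\Big(\sum_{l\in\I}a_{il}\,h\circ\In_l-h\circ\Out_i\Big)\Big].
\end{split}
\end{equation}
We need three further facts.

\textit{Energy:} For $h\in L^2(m)$,
\begin{equation}\label{eq:energy}
\re\langle\bar h,-\LL h\rangle\ge\tfrac12\|\nabla h\|^2 .
\end{equation}
Indeed, apply $2\re[\bar a(a-b)]=|a-b|^2+|a|^2-|b|^2$ to the values of $h$ before and after each transition, with $h=0$ after delivery. Weight by flux and sum. By balance, the terms $|a|^2-|b|^2$ add up to the entrance flux weighted by $|h|^2$, which is non-negative.

\textit{Reversal:} By balance, the adjoint $\LL^*$ generates the chain with all fluxes reversed, killed along the entrance flux. Exchanging $y$ and $x_i$ preserves $m$, exchanges $\Hd$ with $\Tl$, and exchanges $\In$ with $\Out$. After this exchange, $\LL^*$ is the tagged generator of the reversed network, and $\|\nabla g\|$ is unchanged. A star will denote an object of the reversed network, carried back by this exchange.

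\textit{Summation along a route:} For every $g$, $\sigma$ and $\gamma$,
\begin{equation}\label{eq:key}
\sum_{j,l}f_{jl}\,g(\Hd_j\sigma)(D_\gamma)_{jl}=g(\sigma)-Y_\gamma(\nabla g(\sigma)).
\end{equation}
To see this, take $\phi_{jl}=g(\Hd_j\sigma)$ in \eqref{eq:D}. It depends only on $j$, so $Z_\gamma(\phi)=0$. Also $\phi=\psi-\nabla g(\sigma)$, where $\psi_{jl}=g(\Tl_l\sigma)$ depends only on $l$. All terms of $Y_\gamma(\psi)$ vanish except the last, which is $g(\sigma)$.

\subsection{Proof of Theorem~\ref{thm:lap}}\label{ap:lap}
Assume $\zeta\ne0$, and write $c=2\re\zeta$ and $B=B(\zeta)$. For complex numbers $\omega=(\omega_i)$ of modulus one, put
\[
U_\omega(\sigma)=\E_\sigma\big[\omega_{i_r}e^{-\zeta T}\big],\qquad b_\omega(\sigma)=\omega_i\mu_ia_{i0}\one\{y=0\}.
\]
Here $\E_\sigma$ starts the tagged chain at $\sigma$, and $T$ is the time until delivery. Then $|U_\omega|\le1$, and conditioning on the first transition gives $(\zeta-\LL)U_\omega=b_\omega$.

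\textit{The trial function:} For $k\ge0$, let
\[
z_j(k)=1-\frac{\zeta k}{\xi_j},\qquad \beta_j(k)=\Big(1-\frac{|\zeta|^2k^2}{\xi_j(\theta_j+ck)}\Big)^+ .
\]
The function $\beta_j$ is non-increasing, equals one at $k=0$, and vanishes for large $k$. For a route $\gamma$ starting at $i$, define
\[
\beta_\gamma=\prod_j\beta_j(N_j),\qquad \Psi_\gamma(x)=\prod_jz_j(N_j)^{x_j},\qquad \Phi_\gamma(i,y,x)=z_i(N_i)^y\,\Psi_{\gamma'}(x).
\]
We take $0^0=1$, and $\beta=\Psi=1$ for the empty route. Then
\begin{equation}\label{eq:Phi}
\Phi_\gamma\circ\In_i=\Psi_\gamma,\qquad \Phi_\gamma\circ\Out_i=\Psi_{\gamma'},\qquad \nabla\Phi_\gamma=\zeta\,\Phi_\gamma D_\gamma .
\end{equation}
Whenever $\beta_j(k)>0$, we have $\mu_j-\xi_j|z_j(k)|^2=(\theta_j+ck)\beta_j(k)$. Summing geometric series therefore gives, for $\beta_\gamma>0$,
\begin{equation}\label{eq:Psi}
\pi[\Psi_\gamma]=\prod_j\frac{\theta_j}{\theta_j+\zeta N_j}=\E\big[e^{-\zeta\hat T}\mid\gamma\big],\qquad
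\pi[|\Psi_\gamma|^2]=\frac1{\beta_\gamma}\prod_j\frac{\theta_j}{\theta_j+cN_j}\le\frac1{\beta_\gamma}.
\end{equation}
The first identity is a form of the distributional Little's law. The weight $\beta_\gamma$ damps the routes for which $\Psi_\gamma$ is large. Our trial function and its residual are
\[
\hat U_\omega(\sigma)=\E_i\big[\omega_{i_r}\beta_\gamma\Phi_\gamma(\sigma)\big],\qquad R_\omega=b_\omega-(\zeta-\LL)\hat U_\omega .
\]
The expectation is over the route alone, and only finitely many routes contribute. Put $\|g\|_{\Out}=\max_i\pi[|g\circ\Out_i|^2]^{1/2}$.

\begin{lemma}\label{lem:trial}
We have $\hat U_\omega\in L^2(m)$ and $\|\hat U_\omega\|_{\Out}\le1$. For every $g\in L^2(m)$,
\[
\nu[1-\beta_\gamma]\le2B,\qquad \|\nabla\hat U_\omega\|\le3\sqrt B,\qquad |\langle g,R_\omega\rangle|\le2\sqrt B\,\|\nabla g\|+4B\,\|g\|_{\Out}.
\]
In a feed-forward network, the constants $2,3,2,4$ become $1,2,1,2$.
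\end{lemma}
\begin{proof}
\textit{Damping.} By \eqref{eq:suffix}, $\nu[N_j^2]=\xi_j\E_j[2N_j-1]=\xi_j(2G_j-1)$. The map $k\mapsto k/(\theta_j+ck)$ is concave. Jensen's inequality under the probability measure $N_j\nu/\xi_j$ gives
\[
\nu[1-\beta_\gamma]\le\sum_j\frac{|\zeta|^2}{\xi_j}\,\nu\Big[\frac{N_j^2}{\theta_j+cN_j}\Big]\le\sum_j\frac{|\zeta|^2(2G_j-1)}{\theta_j+c(2G_j-1)}\le2B.
\]
The last sum equals $B$ in a feed-forward network.

\textit{Size.} Since $\beta_\gamma\le\beta_{\gamma'}$, equations \eqref{eq:Phi} and \eqref{eq:Psi} give $\|\hat U_\omega\|_{\Out}\le1$. Using also $\beta_\gamma\le\beta_i(N_i)$, we get, for $\beta_\gamma>0$,
\[
\sum_{y,x}m(i,y,x)|\beta_\gamma\Phi_\gamma|^2=\frac{\beta_\gamma^2\,\xi_i\,\pi[|\Psi_{\gamma'}|^2]}{(\theta_i+cN_i)\beta_i(N_i)}\le\frac{\xi_i\theta_i}{(\theta_i+cN_i)(\theta_i+c(N_i-1))}.
\]
Under $\PP_i$, the count $N_i$ is geometric with mean $G_i$, so $\PP_i(N_i=k)=\PP_i(N_i\ge k)/G_i$ for $k\ge1$. The mean of the right side is therefore
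\[
\frac{\xi_i}{G_i}\,\E_i\sum_{k=1}^{N_i}\frac{\theta_i}{(\theta_i+ck)(\theta_i+c(k-1))}=\frac{\xi_i}{G_i}\,\E_i\frac{N_i}{\theta_i+cN_i}\le\frac{\xi_i}{\theta_i+cG_i}.
\]
It follows that $\hat U_\omega\in L^2(m)$ and
\begin{equation}\label{eq:mass}
|\zeta|^2\sum_\sigma m(\sigma)\frac{G_i}{\xi_i}\,\E_i|\beta_\gamma\Phi_\gamma(\sigma)|^2\le B .
\end{equation}

\textit{Gradient.} By \eqref{eq:D} and \eqref{eq:Phi}, for every link function $\phi$,
\[
(\phi,\nabla\hat U_\omega(\sigma))=\zeta\,\E_i\big[\omega_{i_r}\beta_\gamma\Phi_\gamma(\sigma)(Y_\gamma(\phi)-Z_\gamma(\phi))\big].
\]
Cauchy--Schwarz and Lemma~\ref{lem:route} give $|\nabla\hat U_\omega(\sigma)|_f^2\le9|\zeta|^2(G_i/\xi_i)\E_i|\beta_\gamma\Phi_\gamma(\sigma)|^2$. Now use \eqref{eq:mass}.

\textit{Residual.} Put $h=\hat U_\omega$ in \eqref{eq:form}, and use \eqref{eq:Phi} and \eqref{eq:key}. The term $g(\sigma)$ of \eqref{eq:key} produces $\zeta\langle g,\hat U_\omega\rangle$, which cancels in $\langle g,R_\omega\rangle$. The function $b_\omega$ supplies the case of empty $\gamma'$ in the second line of \eqref{eq:form}. We obtain
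\begin{align*}
\langle g,R_\omega\rangle={}&-\zeta\sum_\sigma m(\sigma)\,\E_i\big[\omega_{i_r}\beta_\gamma\Phi_\gamma(\sigma)Y_\gamma(\nabla g(\sigma))\big]\\
&+\sum_i\xi_i\,\E_i\Big[\omega_{i_r}(\beta_{\gamma'}-\beta_\gamma)\,\pi[(g\circ\Out_i)\Psi_{\gamma'}]\Big],
\end{align*}
where routes with $\beta_{\gamma'}=0$ contribute nothing. By Cauchy--Schwarz, Lemma~\ref{lem:route} and \eqref{eq:mass}, the first line has modulus at most $2\sqrt B\|\nabla g\|$. For the second line, use \eqref{eq:Psi} and
\[
\frac{\beta_{\gamma'}-\beta_\gamma}{\sqrt{\beta_{\gamma'}}}\le2\big(\sqrt{\beta_{\gamma'}}-\sqrt{\beta_\gamma}\big).
\]
By \eqref{eq:suffix}, these differences telescope along the route. The second line thus has modulus at most $2\nu[1-\sqrt{\beta_\gamma}]\,\|g\|_{\Out}\le4B\|g\|_{\Out}$.

In a feed-forward network, use $\nu[1-\beta_\gamma]\le B$ and Lemma~\ref{lem:route} without the factor $4$.
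\end{proof}

\textit{Energy of the true transform:} The difference $h=U_\omega-\hat U_\omega$ satisfies $(\zeta-\LL)h=R_\omega$ and $\|h\|_{\Out}\le2$. Since $\re\zeta\ge0$, inequality \eqref{eq:energy} and Lemma~\ref{lem:trial} give
\[
\tfrac12\|\nabla h\|^2\le\re\langle\bar h,R_\omega\rangle\le2\sqrt B\,\|\nabla h\|+8B .
\]
Hence $\|\nabla h\|\le(2+\sqrt{20})\sqrt B$, and so $\|\nabla U_\omega\|\le9.5\sqrt B$. This holds in every network. Applying it to the reversed one gives
\begin{equation}\label{eq:Ustar}
\|\nabla U^*_\omega\|\le9.5\sqrt B .
\end{equation}

\textit{Duality:} Let $\epsilon_i=\E_ie^{-\zeta T}-\E_ie^{-\zeta\hat T}$, and choose $\omega$ with $\omega_i\epsilon_i=|\epsilon_i|$. The subscript $1$ will denote weights all equal to one. We have $(\zeta-\LL^*)U^*_\omega=b^*_\omega$, where $b^*_\omega(\sigma)=\omega_i(f_{0i}/\rho_i)\one\{x_i=0\}$. Consequently,
\[
\sum_i\omega_if_{0i}\,\pi[(U_1-\hat U_1)\circ\In_i]=\langle b^*_\omega,U_1-\hat U_1\rangle=\langle U^*_\omega,R_1\rangle .
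\]
By Lemma~\ref{lem:trial}, \eqref{eq:Ustar} and $|U^*_\omega|\le1$, the right side has modulus at most $19B+4B$. On the left, $\pi[U_1\circ\In_i]=\E_ie^{-\zeta T}$, while $\pi[\hat U_1\circ\In_i]=\E_i[\beta_\gamma e^{-\zeta\hat T}]$ by \eqref{eq:Psi}. Therefore
\[
\sum_s\lambda_s\Big|\sum_ia_{si}\epsilon_i\Big|\le\sum_if_{0i}|\epsilon_i|\le23B+\nu[1-\beta_\gamma]\le25B .
\]
In a feed-forward network, $\frac12\|\nabla h\|^2\le\sqrt B\|\nabla h\|+4B$. Then $\|\nabla h\|\le4\sqrt B$ and $\|\nabla U^*_\omega\|\le6\sqrt B$, and the total is $6B+2B+B=9B$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:var}}\label{ap:var}
For bounded $g\ge0$ and real $\zeta>0$, duality gives
\[
\lambda\,\E\int_0^Te^{-\zeta t}g(\sigma_t)\,dt=\langle b^*_1,(\zeta-\LL)^{-1}g\rangle=\langle U^*_1,g\rangle ,
\]
where $\sigma_t$ is the tagged chain. Let $\zeta\downarrow0$. By monotone convergence, $\lambda\E\int_0^Tg(\sigma_t)dt=\langle1,g\rangle$ for all $g\ge0$. For $F(\sigma)=\E_\sigma T$, it follows that $\langle1,F\rangle=\lambda\E T^2/2$ and $\langle1,F^2\rangle\le\lambda\E T^3/3$. Thus $F\in L^2(m)$, and $-\LL F=1$. Likewise $F^*\in L^2(m)$ and $-\LL^*F^*=1$.

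We now use the linear trial function
\[
\hat F(i,y,x)=\E_i\Big[\frac{yN_i}{\xi_i}+\sum_j\frac{x_jN'_j}{\xi_j}\Big].
\]
The mean of $x_j$ under $\pi$ is $\xi_j/\theta_j$. So \eqref{eq:suffix} gives
\[
\langle1,\hat F\rangle=\sum_i\frac{\xi_i}{\theta_i}\E_i\Big[\frac{N_i}{\theta_i}+\sum_j\frac{N'_j}{\theta_j}\Big]
=\nu\Big[\sum_k\frac1{\theta_{i_k}^2}+\sum_{k<t}\frac{1+\one\{i_k=i_t\}}{\theta_{i_k}\theta_{i_t}}\Big]=\frac\lambda2\E\hat T^2 .
\]
For $h=\hat F$, the second line of \eqref{eq:form} vanishes, and $\nabla\hat F=-\E_iD_\gamma$. Since $\E_iZ_\gamma=0$, equation \eqref{eq:D} gives $\E_iY_\gamma(\phi)=-(\phi,\nabla\hat F)$. By \eqref{eq:key}, the residual $R=1+\LL\hat F$ therefore satisfies
\begin{equation}\label{eq:lin}
\langle g,R\rangle=-\langle\nabla g,\nabla\hat F\rangle\qquad(g\in L^2(m)).
\end{equation}
The difference $h=F-\hat F$ solves $-\LL h=R$. By \eqref{eq:energy}, $\frac12\|\nabla h\|^2\le-\langle\nabla h,\nabla\hat F\rangle$, which rearranges to $\|\nabla F\|\le\|\nabla\hat F\|$. Similarly, $\|\nabla F^*\|\le\|\nabla\hat F^*\|$. We also have the exact identity
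\begin{equation}\label{eq:exact}
\tfrac12\lambda(\Var T-\Var\hat T)=\langle1,h\rangle=\langle F^*,R\rangle=-\langle\nabla F^*,\nabla\hat F\rangle .
\end{equation}

It remains to compute $\|\nabla\hat F\|$. At node $i$, we have $\nabla_{jl}\hat F=\alpha'_l-\alpha_j$, where
\[
\alpha_j=\frac{G_{ij}}{\xi_j},\qquad \alpha'_l=\frac{G_{il}-\one\{l=i\}}{\xi_l},\qquad \alpha_0=\alpha'_0=0 .
\]
Since $GA=G-I$, we have $\sum_jf_{jl}\alpha_j=\xi_l\alpha'_l$ for $l\in\I$. Hence
\[
|\nabla\hat F|_f^2=\sum_{j\in\I}\xi_j(\alpha_j^2-\alpha_j'^2)=\frac{2G_i-1}{\xi_i}.
\]
Multiplying by the mass $\xi_i/\theta_i$ and summing gives $\|\nabla\hat F\|^2=\|\nabla\hat F^*\|^2=\lambda\Delta/2$. Cauchy--Schwarz in \eqref{eq:exact} proves the first claim. The second follows from $\theta_i/\xi_i\le(1-\rho)/\rho$ and
\[
\Var\hat T\ge\E\Var(\hat T\mid\gamma)=\frac1\lambda\sum_i\frac{\xi_i(2G_i-1)}{\theta_i^2}.
\]
\hfill$\square$

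\subsection{Proof of Proposition~\ref{prop:bypass}}\label{ap:bypass}
Consider any feed-forward network. Fix the ratios $f_{jl}/\lambda$ and the $\theta_i$, and let $\lambda\to\infty$. Write $|\sigma|=y+\sum_jx_j$. We show that $F^*$ can be replaced by $\hat F^*$ in \eqref{eq:exact}, at a cost $o(1)$.

A visit lasts for at most as many service times as there are qubits present when it starts. All service rates have order $\lambda$. Hence a visit increases the $L^2$ norm of the population by at most a constant factor. There are at most $n$ visits, so $\E_\sigma T^2=O((1+|\sigma|/\lambda)^2)$. In particular, $F$ and $\hat F$ are $O(1+|\sigma|/\lambda)$.

Next, generate services by independent Poisson clocks of rate $\mu_ja_{jl}$ on the links, with a tick wasted when node $j$ is empty. Each clock, and each external arrival stream, counts $f_{jl}t+o(\lambda)$ by time $t$. Here errors are in probability, uniformly on bounded time intervals. Suppose that node $j$ receives $\xi_jt+o(\lambda)$ arrivals. Its wasted ticks are at most the running maximum of ticks minus arrivals, which is $o(\lambda)$ for any initial queue. So its queue length changes by $o(\lambda)$, and it sends $f_{jl}t+o(\lambda)$ qubits along each link. By induction in topological order, this holds at every node.

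Starting from $|\sigma|=O(\lambda)$, the tagged qubit therefore spends $y/\xi_i+o(1)$ at its present node, and $x_j/\xi_j+o(1)$ at each later node $j$. With the second-moment bound, this gives $F-\hat F\to0$ uniformly on sets where $|\sigma|/\lambda$ is bounded. The same statements hold for $F^*$ and $\hat F^*$.

Taking $g=1$ in \eqref{eq:key} gives $\sum_{j,l}f_{jl}\nabla_{jl}\hat F=-1$. Let $\chi_j$ indicate that node $j$ is serving an untagged qubit, with $\chi_0=1$. Then
\[
R=\sum_{j,l}f_{jl}\,\nabla_{jl}\hat F\cdot(\chi_j/\rho_j-1).
\]
Here $f_{jl}\nabla_{jl}\hat F=O(1)$ and $1/\rho_j-1=O(1/\lambda)$. So $R=O(1)$ everywhere, and $R=O(1/\lambda)$ unless a coordinate of $(y,x)$ is zero. The measure $m$ has mass $O(\lambda)$. Given $i$, its coordinates are independent geometric variables with mean $O(\lambda)$, each equal to zero with probability $O(1/\lambda)$. It follows that
\[
\sum_\sigma m(\sigma)|R(\sigma)|(1+|\sigma|/\lambda)^2=O(1).
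\]
Splitting the states at a large value of $|\sigma|/\lambda$ now gives $\langle F^*-\hat F^*,R\rangle\to0$.

Finally, $\hat F^*(\sigma)=\sum_jx_jG_{ji}/\xi_i$. With $G$ read as zero at the outside index,
\[
\nabla_{jl}\hat F^*=\frac{G_{li}-G_{ji}\one\{j\ne i\}}{\xi_i},\qquad
\nabla_{jl}\hat F=\frac{G_{il}\one\{l\ne i\}}{\xi_l}-\frac{G_{ij}}{\xi_j}.
\]
When $f_{jl}>0$, three of the four terms in their product vanish, because the network has no cycles. By \eqref{eq:lin} and \eqref{eq:exact},
\[
\tfrac12\lambda(\Var T-\Var\hat T)\longrightarrow\sum_i\frac1{\theta_i}\sum_{j,l\in\I\setminus\{i\}}\frac{f_{jl}\,G_{ji}G_{il}}{\xi_l}.
\]
All terms are non-negative. In the bypass network, keep only the middle node $i$ and the links $(-k,k)$. There $\xi_k=\xi_{-k}$, so $f_{-k,k}/\xi_k=1-\delta$. Also $G_{-k,i}=\delta^k$ and $G_{ik}=1$. These terms sum to $\delta(1-\delta^K)/\theta_0$. \hfill$\square$

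\subsection{Proofs of Corollaries}\label{ap:cor}
\textit{Proof of Corollary~\ref{cor:smooth}:} For a small $a>0$, the function $e^{at}Q(t)$ extends to a function on $\mathbb R$ that is square-integrable together with its first three derivatives. By Fourier inversion and Cauchy--Schwarz, there is $\varphi$ with $\int(1+w^2)|\varphi(w)|dw<\infty$ and
\[
q(t)=\int\varphi(w)\,e^{-\kappa(a+\mathrm iw)t}\,dw\qquad(t\ge0).
\]
Integrate Theorem~\ref{thm:lap} against $|\varphi|$, using $B(\kappa(a+\mathrm iw))\le n\kappa(a^2+w^2)/(2a)$. \hfill$\square$

\textit{Proof of Corollary~\ref{cor:any}:} As $q$ is monotone with values in $[0,1]$, the difference $|C^{(s)}-\hat C^{(s)}|/\lambda_s$ is at most the Kolmogorov distance between $T$ and $\hat T$ under $\PP^{(s)}$. By Esseen's inequality \cite[Sec.~XVI.3]{Feller}, for every $w_0>0$ this distance is at most
\[
\frac1\pi\int_{-w_0}^{w_0}\frac{|\E^{(s)}e^{\mathrm iwT}-\E^{(s)}e^{\mathrm iw\hat T}|}{|w|}\,dw+\frac{24L}{\pi w_0}.
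\]
By Theorem~\ref{thm:lap}, the total error is at most $(25w_0^2\sum_i\tau_i+24\lambda L/w_0)/\pi$. Choose $w_0^3=12\lambda L/(25\sum_i\tau_i)$.

For the second claim, let all routes have $r$ nodes and let $\theta_i=\theta$. Then $\hat T$ is Erlang, with density at most $\theta/\sqrt r$ by Stirling's bound. Since $\sum_i\xi_i=\lambda r$, we also have $\sum_i\tau_i\le\lambda r(1-\rho)/(\rho\theta^2)$. \hfill$\square$

\textit{Proof of Corollary~\ref{cor:design}:} By Theorem~\ref{thm:cap}, the two objectives differ by at most $12.5\,n\kappa$ at every member of the family. Apply this to the chosen member and to any competitor. \hfill$\square$

\end{document}
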